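# Repeated equalized odds postprocessing undoes imperfect group information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equalized odds postprocessing with a corrupted protected attribute is known to remove part of a classifier's bias. We ask what happens when the method is run again and again on its own output. For two groups, we prove under a margin condition on the given classifier that the iterates converge geometrically to an exactly fair classifier, however weak the positive association between the corrupted and the true attribute. The limit may be needlessly inaccurate, and we determine its worst-case error. However, stretching its probabilities to span $[0,1]$ gives *exactly* the classifier that the true attribute would have produced. No noise rate is known or estimated. For more groups, we identify the spectral threshold at which this recovery breaks down. Without the stretching step, the advantage over guessing can be exponentially small in the number of groups.

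## 1 INTRODUCTION

Methods for making a classifier fair with respect to a protected attribute are often trained on an unreliable version of that attribute. Awasthi et al. (2020) analyzed the equalized odds (EO) postprocessing method of Hardt et al. (2016) in this situation. In their model, the method is trained with a corrupted attribute, while the resulting classifier is deployed with the true one. They give conditions under which the bias is multiplied by at most a factor $F<1$. Exact fairness cannot be guaranteed from such training data, since the same data are consistent with there being no corruption at all.

Now suppose that the deployed classifier is audited with the same corrupted attribute. The audit will typically still find a bias, and the obvious reaction is to postprocess once more. We ask where this process ends. A vanishing bias alone would mean little: each round adds randomization that later rounds cannot remove, and a coin flip has no bias either.

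Our main result is that, for two groups and under a margin condition, the process ends at an exactly fair classifier whose excess randomization can be read off and deleted. What remains is $\widehat Y_{\rm true}$, the output of the EO method under the true attribute. As an illustration, let all four combinations of label and group be equally likely, and let the attribute be flipped with an unknown probability $\gamma<1/2$. If both true positive rates of the given classifier exceed both of its false positive rates, then $t$ rounds multiply the bias by at most $(2\gamma)^t$, and the iterates converge to $\widehat Y_{\rm true}$ itself.

We also characterize when the final deletion step is unnecessary, and we study any number of groups. There, recovery is governed by the eigenvalues of the noise. On the wrong side of the threshold, repetition can destroy all predictive power for some group.

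## 2 EQUALIZED ODDS

We work with distributions rather than samples. Let $Y\in\{-1,+1\}$ be the label and $A\in\{0,\dots,k-1\}$ the protected attribute, with $\Pr[Y=y,A=a]>0$ for all $y,a$. We abbreviate $\pm1$ to $\pm$ in indices and put $\pi_y=\Pr[Y=y]$ and $\pi_{\min}=\min\{\pi_-,\pi_+\}$.

A predictor $Z$ has rate vectors $r^-,r^+\in[0,1]^k$, where $r^y_a=\Pr[Z=1\mid Y=y,A=a]$. Its ROC point for group $a$ is $R_a=(r_a^-,r_a^+)$. Its bias is
$$\operatorname{Bias}_y(Z)=\operatorname{osc}(r^y):=\max_a r^y_a-\min_a r^y_a,$$
and it satisfies EO if both biases vanish. For $C=(c^-,c^+)\in[0,1]^2$ let
$$\ell(C)=\pi_-c^-+\pi_+(1-c^+),\qquad J(C)=c^+-c^-.$$
A predictor whose ROC points all equal $C$ has error $\ell(C)$. If $J(R_a)=0$, the prediction is independent of the label within group $a$.

A predictor *derived* from $Z$ outputs $+1$ with probability $p_{z,a}$ when $Z=z$ and $A=a$. Let $T_a:[0,1]\to[0,1]$ be the affine map with $T_a(0)=p_{-1,a}$ and $T_a(1)=p_{1,a}$. The derived predictor has ROC points $T_a(R_a)$, with $T_a$ applied to both coordinates. The EO method solves the linear program
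$$\min_{T_0,\dots,T_{k-1},\,C}\ \ell(C)\quad\text{subject to}\quad T_a(R_a)=C\ \text{ for all }a.\tag{1}$$
Following Awasthi et al., we let it return a constant classifier whenever one is optimal. We write $\widetilde Y$ for the given classifier, $B_y=\operatorname{Bias}_y(\widetilde Y)$ for its biases, and $\widehat Y_{\rm true}$ for the solution of (1) with $Z=\widetilde Y$.

## 3 ANALYSIS UNDER REPETITION OF THE METHOD

We first define the repeated procedure. We then treat the bias and the error of its limit for two groups, and finally turn to more groups. All proofs are in Appendix A.

### 3.1 Noise Model and Procedure

Let $A_c$ be the corrupted attribute, with $\Pr[Y=y,A_c=a]>0$ for all $y,a$. Throughout, we make the independence assumption of Awasthi et al.

**Assumption I.** $\widetilde Y$ and $A_c$ are conditionally independent given $Y$ and $A$.

The noise is described by two unknown row-stochastic matrices,
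$$M^y_{ab}=\Pr[A=b\mid Y=y,A_c=a].$$
Every predictor derived from $\widetilde Y$ inherits Assumption I. An audit of such a predictor with $A_c$ therefore reports the points
$$Q_a=\big((M^-r^-)_a,\ (M^+r^+)_a\big).$$

Let $\widehat Y_0=\widetilde Y$. In round $t=0,1,\dots$, we audit $\widehat Y_t$, solve (1) with $Q_a$ in place of $R_a$, and let $\widehat Y_{t+1}$ be the resulting predictor derived from $\widehat Y_t$. Predictions use the true attribute, while training sees only the audited rates and $\pi_\pm$. Thus $\widehat Y_1$ is the predictor studied by Awasthi et al.

Since affine maps compose, each $\widehat Y_t$ is derived from $\widetilde Y$ through $2k$ probabilities $p_{z,a}$ that the practitioner knows. If they are not all equal, the *stretched* predictor $\widehat Y_t^\star$ is given by
$$p^\star_{z,a}=\frac{p_{z,a}-\min p}{\max p-\min p},\tag{2}$$
where the minimum and maximum range over all $2k$ probabilities. Stretching is applied only to the output and is not fed back into the rounds.

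We say that repetition **succeeds** if all of the following hold:

- The probabilities of $\widehat Y_t$ converge, and their limits satisfy $p_{1,a}>p_{-1,a}$ for all $a$.
- The limit predictor $\widehat Y_\infty$ satisfies EO with respect to $A$.
- $\widehat Y_\infty^\star=\widehat Y_{\rm true}$, meaning that the two have the same probabilities.

### 3.2 Bias of the Iterates and Exact Recovery for Two Groups

Let $W=(\max_a r^-_a,\ \min_a r^+_a)$ combine the worst rates of $\widetilde Y$. We call
$$m=\pi_{\min}-\ell(W)$$
the *margin* of $\widetilde Y$. It is positive when these worst rates still beat both constant classifiers.

**Assumptions II.** There are $k=2$ groups, and

(a) $\sum_{a\in\{0,1\}}\Pr[A_c\ne A\mid Y=y,A=a]<1$ for both $y$;

(b) $m>0$.

Part (a) is the strict form of the noise condition of Awasthi et al. By Bayes' rule it is equivalent to $\det M^y>0$, that is, to $F_y:=M^y_{01}+M^y_{10}<1$. The number $F_y$ is the factor in their Theorem 1. Part (b) does not involve the noise.

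**Theorem 1 (Exact recovery).** *Under Assumptions I and II, repetition succeeds. For each $y$, the intervals spanned by the two rates $r_0^y,r_1^y$ of $\widehat Y_t$ are nested, and $\operatorname{Bias}_y(\widehat Y_t)\le F_y^tB_y$. Each probability of $\widehat Y_t^\star$ differs from the corresponding probability of $\widehat Y_{\rm true}$ by at most $m^{-2}\max_yF_y^tB_y$.*

The bias bound is the bound of Awasthi et al. applied $t$ times. The new content is the nesting and the recovery. Nesting says that no group ever receives a worse rate than the worse of the two original ones, however many rounds a weak attribute requires. The margin condition cannot be relaxed beyond its boundary case:

**Lemma 1 (A negative margin allows failure).** *Let $k=2$. Fix $\pi_\pm$ and $R_0,R_1$ such that $J(R_a)>0$ for both groups, $\widehat Y_{\rm true}$ is not constant, and $m<0$. Then there are group proportions and a corruption satisfying Assumptions I and II (a) for which $\widehat Y_1$ is constant.*

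### 3.3 Error of the Limit for Two Groups

We next determine what is lost by omitting (2).

**Theorem 2 (Error of $\widehat Y_\infty$ vs. error of $\widehat Y_{\rm true}$).** *Let Assumptions I and II hold.*

*(a) We have $\operatorname{Error}(\widehat Y_{\rm true})\le\operatorname{Error}(\widehat Y_\infty)\le\ell(W)$. For every choice of $\pi_\pm,R_0,R_1$ with $m>0$, the supremum of $\operatorname{Error}(\widehat Y_\infty)$ over all group proportions and admissible corruptions equals $\ell(W)$.*

*(b) Fix the distribution of $(Y,A,A_c)$. Then $\widehat Y_\infty=\widehat Y_{\rm true}$ holds for every given classifier of positive margin if and only if $M^-=M^+$, that is, if and only if $A$ and $Y$ are conditionally independent given $A_c$.*

If the same group is worse off in both rates, the two bounds in (a) coincide, and stretching is unnecessary for every admissible corruption.

### 3.4 More Than Two Groups

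Now let $k\ge2$ be arbitrary. Let $\rho$ be the larger of the spectral radii of $I-M^-$ and $I-M^+$. For $k=2$ we have $\rho=\max_yF_y$.

**Theorem 3 (Threshold for recovery).**

*(a) If $\rho<1$, then for every $\bar m>0$ there is $\delta>0$ such that repetition succeeds for every given classifier with $m\ge\bar m$ and $B_-,B_+\le\delta$.*

*(b) If $\rho>1$ and $M^-,M^+$ are irreducible, then the rates $(r^-,r^+)\in[0,1]^{2k}$ for which repetition succeeds form a Lebesgue null set.*

For two families of corruptions we can make part (a) explicit. Call a stochastic matrix $M$ *reversible* if $\operatorname{diag}(\mu)M$ is symmetric for some positive probability vector $\mu$. Call it *positive* if this symmetric matrix is moreover positive definite.

For example, suppose that the confusion matrix $\Gamma_{ab}=\Pr[A_c=b\mid Y=y,A=a]$ is symmetric and positive definite. Choosing $\mu_a\propto\Pr[A=a\mid Y=y]\Pr[A_c=a\mid Y=y]$ gives
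$$\mu_aM^y_{ab}\propto\Pr[A=a\mid Y=y]\,\Gamma_{ab}\,\Pr[A=b\mid Y=y],$$
so $M^y$ is positive. This covers randomized response at every privacy level and for all base rates.

**Theorem 4 (Explicit conditions).**

*(a) Let $M^y_{aa}\ge1-\varepsilon$ for all $y,a$, where $\varepsilon<1/2$. Then $\operatorname{Bias}_y(\widehat Y_t)\le(2\varepsilon)^tB_y$. Repetition succeeds if*
$$\frac{\varepsilon}{1-2\varepsilon}\,(\pi_-B_-+\pi_+B_+)<m.$$

*(b) Let each $M^y$ be positive, with weights $\mu^y$ and smallest eigenvalue $\lambda_y$, and put $K_y=(\sum_a1/\mu^y_a)^{1/2}$. Then $\operatorname{Bias}_y(\widehat Y_t)\le\frac12K_y(1-\lambda_y)^tB_y$. Repetition succeeds if $m>0$ and*
$$K_-B_-+K_+B_+\le m/3.\tag{3}$$

The condition in (a) does not depend on $k$. Condition (3) does not involve $\lambda_y$, so the corrupted attribute may be arbitrarily weak. For uniform weights we have $K_y=k$. The next lemma shows that (3) is then sharp up to a constant, and that stretching matters much more for many groups than for two.

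**Lemma 2 (Losses compound across groups).** *Let $n=\lfloor k/2\rfloor$ and $\delta\in(0,1/2)$. Let $R_a=(\delta,1-\delta)$ for $a<n$ and $R_a=(0,1)$ otherwise. There is a symmetric positive matrix $M=M^-=M^+$, with groups of equal size, such that for $\pi_+=1/2$*
$$\operatorname{Error}(\widehat Y_{\rm true})=\delta,\qquad\operatorname{Error}(\widehat Y_\infty)>\tfrac12-\tfrac12(1-\delta)^n.$$
*If instead $\pi_+=1/4$, $k\ge16$ and $\delta=1/n$, then some round returns a constant classifier, although $K_-B_-+K_+B_+\le40m$.*

In a special case we obtain a characterization with no restriction on the bias. We write $\langle u,v\rangle=\sum_a\mu_au_av_a$, and $\mathbf J_t$ for the vector of the values $J(R_a)$ of $\widehat Y_t$.

**Theorem 5 (Global behavior in a special case).** *Let $\pi_+=1/2$, and let $M^-=M^+=M$ be reversible. Consider given classifiers with $J(R_a)>0$ for all $a$.*

*(a) Repetition succeeds for all such classifiers if and only if $M$ is positive.*

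*(b) If $\langle\mathbf J_0,M\mathbf J_0\rangle<\langle\mathbf J_0,\mathbf 1\rangle^2$, then $\min_a\mathbf J_{t,a}/\max_a\mathbf J_{t,a}\to0$, and for some group the predictions become independent of the label in the limit. If $M$ has a negative eigenvalue, this happens for classifiers of arbitrarily small bias.*

Failure is possible even if the correct group is always the most likely report. Arrange four equal groups in a cycle, and report the correct one with probability $0.4$ and each neighbor with probability $0.3$. Then $M$ has the eigenvalue $-0.2$.

### 3.5 Intuition behind Recovery

An audit sees the part $Mr$ of the rates. The method equalizes this part and leaves approximately $(I-M)r$ behind. Repetition therefore acts like the Neumann series for $M^{-1}$, with the deployed system performing the multiplications by $M$. This explains the threshold $\rho=1$.

As for stretching, all informative fair predictors derived from $\widetilde Y$ differ from one another by a single affine map that is common to all groups. So the unnecessary randomization, although it was added group by group, must end up being the same for everyone. Formula (2) removes exactly this common part. The main work is to show that the accumulated randomization does not destroy the predictor first.

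## 4 RELATED WORK

**Fairness with a Corrupted Attribute.** The closest work is that of Awasthi et al. (2020), who analyze one round for two groups. Lamy et al. (2019) and Mozannar et al. (2020) show, under their noise models, that exact fairness for $A_c$ and for $A$ coincide for predictors that are conditionally independent of $A_c$. Mozannar et al. point out that this applies to the model used here. It explains why fixed points of our procedure are fair, but not whether they are reached or how accurate they are. The postprocessing step of Mozannar et al. inverts a known noise mechanism. Wang et al. (2020) and Celis et al. (2021) also use quantitative information about the noise, and Zhu et al. (2023) estimate it from three conditionally independent proxies. We use one corrupted attribute and no noise estimate. In exchange, we need the true attribute at deployment and repeated audits.

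**Composition of Fairness Interventions.** Dwork and Ilvento (2019) study the composition of fair components, and Ghai et al. (2022) empirically study stacks of different interventions. We know of no earlier analysis of the limit of repeated EO postprocessing.

**Tools.** The ROC description of (1) is due to Hardt et al. (2016). In the setting of Theorem 5, the vectors $\mathbf J_t$ turn out to follow, up to scale, the multiplicative deconvolution iteration of Gold (1964) and Daube-Witherspoon and Muehllehner (1986). The two descent inequalities in (10) come from that literature (Eggermont, 1990; Lee and Seung, 2001), and we include their short proofs. Theorem 3 (b) uses the center-stable manifold theorem in the manner of Lee et al. (2016). Estimate (9) is a path length bound of the kind studied by Gupta et al. (2021).

## 5 EXAMPLE

Take $\pi_+=1/2$, $R_0=(0.4,0.9)$ and $R_1=(0.1,0.8)$, so that $m=0.2$. Let $M^+=I$, and let $M^-$ have rows $(1,0)$ and $(1/2,1/2)$. The first round moves the groups to $(44/119,\,99/119)$ and $(29/119,\,99/119)$. Theorem 2 (a), applied to $\widehat Y_1$, shows that both converge to the first of these points. This gives the following exact values.

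| | $p_{-1,0}$ | $p_{1,0}$ | $p_{-1,1}$ | $p_{1,1}$ | $\operatorname{Bias}_-$ |
|---|---|---|---|---|---|
| $\widetilde Y$ | 0 | 1 | 0 | 1 | 3/10 |
| $\widehat Y_1$ | 0 | 110/119 | 19/119 | 1 | 15/119 |
| $\widehat Y_\infty$ | 0 | 110/119 | 253/833 | 803/833 | 0 |
| $\widehat Y_\infty^\star=\widehat Y_{\rm true}$ | 0 | 70/73 | 23/73 | 1 | 0 |

Here stretching divides all probabilities by $803/833$ and lowers the error from $32/119$ to $19/73$.

The margin condition also holds for the Adult and COMPAS classifiers whose statistics Awasthi et al. report. Their margins are about $0.06$ and $0.007$, respectively.

## 6 DISCUSSION

We showed that repeating the unmodified EO method, followed by one normalization, can remove the effect of a corrupted attribute completely. The necessary information comes from auditing a classifier that acts on the true attribute. A practitioner who is free to deploy arbitrary probes, such as the indicator of a group, could measure $M^y$ directly. Our results show that ordinary rounds of correction suffice. For the same reason, the procedure should not be regarded as keeping the attribute private.

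Several questions remain open. We have not treated finite samples or the boundary $\rho=1$ in general. For $k\ge3$ and $M^-\ne M^+$, our recovery results need a bound on the initial bias. Lemma 2 shows that such a bound is needed for unbalanced labels. We do not know whether positive noise matrices and a positive margin suffice when the labels are balanced.

## A APPENDIX

### A.1 Notation Used in the Proofs

| Symbol | Meaning |
|---|---|
| $r_t^y,\ R_{t,a},\ Q_{t,a}$ | rates, true points and audited points of $\widehat Y_t$ |
| $W_t,\ m_t$ | worst rates and margin of $\widehat Y_t$ |
| $T_{t,a},\ C_t$ | solution computed in round $t$ |
| $s_{t,a},\ S_t$ | slope of $T_{t,a}$, and the diagonal matrix of these slopes |
| $\sigma_t$ | $\max_a(1-s_{t,a})$ |
| $\Phi_{t,a}$ | $T_{t-1,a}\circ\dots\circ T_{0,a}$ |
| $N^y,\ v_t^y,\ b_t^y$ | $I-M^y$, $\ N^yr_t^y$, $\ \operatorname{osc}(M^yr_t^y)$ |

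We drop indices when they are clear. Products and quotients of vectors are entrywise.

### A.2 Proofs

We begin with some identities and two lemmas. The constraints of a round say that $T_{t,a}(x)=c_t^y+s_{t,a}\big(x-(M^yr_t^y)_a\big)$ for both $y$. Since $N^y\mathbf 1=0$, every round satisfies
$$r^y_{t+1}=c^y_t\mathbf 1+S_tv_t^y,\qquad v^y_{t+1}=N^yS_tv_t^y,\qquad|s_{t,a}|\le1.\tag{4}$$
Every $C\in[0,1]^2$ satisfies
$$\ell(C)\ge\pi_{\min}(1-J(C)).\tag{5}$$

For $J(C)>0$, define
$$\alpha(C)=c^-/J(C),\qquad\beta(C)=(1-c^+)/J(C).$$
Both are nondecreasing in $c^-$ and nonincreasing in $c^+$. They parametrize these points bijectively by $[0,\infty)^2$, with
$$C=\frac{(\alpha,\,1+\alpha)}{1+\alpha+\beta},\qquad\ell(C)=\frac{\pi_-\alpha+\pi_+\beta}{1+\alpha+\beta}.\tag{6}$$
Write $C'\succeq C$ if $\alpha(C')\ge\alpha(C)$ and $\beta(C')\ge\beta(C)$. In this case, (6) shows that $\ell(C')$ is a weighted mean of $\ell(C)$, $\pi_-$ and $\pi_+$. The last two have positive total weight unless $C'=C$.

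For an affine map $T$ with slope $s>0$, direct substitution gives
$$\alpha(TC)=\alpha(C)+\frac{T(0)}{sJ(C)},\qquad\beta(TC)=\beta(C)+\frac{1-T(1)}{sJ(C)}.\tag{7}$$

**Lemma 3 (One round).** *Suppose that $J(Q_a)>0$ for all $a$. Let $C^*$ be the point with $\alpha(C^*)=\max_a\alpha(Q_a)$ and $\beta(C^*)=\max_a\beta(Q_a)$. If $\ell(C^*)\ge\pi_{\min}$, the round returns a constant. Otherwise we call the round* regular, *and the following hold.*

*(i) The solution is unique, with $C=C^*$ and $s_a=J(C)/J(Q_a)\in(0,1]$.*

*(ii) $T_a(0)=0$ if and only if $a$ maximizes $\alpha(Q_a)$, and $T_a(1)=1$ if and only if $a$ maximizes $\beta(Q_a)$.*

*(iii) We have $|c^y-(M^yr^y)_a|\le b^y$ and $\sigma\le(b^-+b^+)/\min_aJ(Q_a)$. Also $|T_a(x)-x|\le\sigma$ on $[0,1]$.*

*Moreover, if $m_t>0$, then round $t$ is regular, and*
$$J(W_t)\ge2m_t,\qquad\ell(C_t)\le\ell(W_t),\qquad\sigma_t\le\frac{b_t^-+b_t^+}{2m_t}.\tag{8}$$

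*Proof.* The better constant has loss $\pi_{\min}$. By (5), no point with $J(C)\le0$ beats it. If $J(C)>0$, the unique affine map sending $Q_a$ to $C$ has slope $J(C)/J(Q_a)>0$. By (7), it maps $[0,1]$ into itself exactly when $C\succeq Q_a$. So such a point is feasible exactly when $C\succeq C^*$. The weighted mean property now gives the dichotomy and (i), and (7) gives (ii).

A map with $T_a(0)=0$ satisfies $T_a(x)\le x$, and one with $T_a(1)=1$ satisfies $T_a(x)\ge x$. Both kinds occur, so $c^y$ lies between the smallest and largest entries of $M^yr^y$. This is the first bound in (iii). The second follows from it and $1-s_a=(J(Q_a)-J(C))/J(Q_a)$. For the third, write $T_a(x)-x=T_a(0)(1-x)-(1-T_a(1))x$ and use $T_a(0)+1-T_a(1)=1-s_a$.

If $m_t>0$, then (5) gives $J(W_t)\ge m_t/\pi_{\min}\ge2m_t$. Each audited rate is an average of true rates. Hence $J(Q_a)\ge J(W_t)$ and $W_t\succeq Q_a$ for all $a$. So $W_t$ is feasible and beats the constants, and (8) follows. ∎

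Applying Lemma 3 with $M^\pm=I$ describes $\widehat Y_{\rm true}$. In particular, $m>0$ implies that all $J(R_a)$ are positive and that $\widehat Y_{\rm true}$ is not constant.

**Lemma 4 (Stretching).** *Suppose that $J(R_a)>0$ for all $a$ and that $\widehat Y_{\rm true}$ is not constant. If all rounds are regular, $\sum_t\sigma_t<\infty$, and both biases tend to zero, then repetition succeeds.*

*Proof.* By Lemma 3 (iii), $|\Phi_{t+1,a}-\Phi_{t,a}|\le\sigma_t$ on $[0,1]$. So $\Phi_{t,a}$ converges to an affine map $\Phi_{\infty,a}$. Its slope $\prod_ts_{t,a}$ is positive because $\sum_t\sigma_t<\infty$. The points $\Phi_{\infty,a}(R_a)$ all equal one point $C_\infty$, and $J(C_\infty)>0$.

Stretching composes all $\Phi_{\infty,a}$ with one increasing affine map. The resulting maps $\Psi_a$ therefore still send all $R_a$ to a common point $C$. They satisfy $\min_a\Psi_a(0)=0$ and $\max_a\Psi_a(1)=1$. By (7), $\alpha(C)=\max_a\alpha(R_a)$ and $\beta(C)=\max_a\beta(R_a)$. By Lemma 3 with $M^\pm=I$, the $\Psi_a$ are the maps of $\widehat Y_{\rm true}$. ∎

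By (8) and $b_t^y\le\operatorname{Bias}_y(\widehat Y_t)$, the hypotheses of Lemma 4 hold whenever $\inf_tm_t>0$ and the biases are summable over $t$.

**Proof of Theorem 1.** Consider a round with $m_t>0$. Fix $y$, put $q=Mr$, and mark the new rates by primes. We have $q_1-q_0=(1-F_y)(r_1-r_0)$, and (4) gives
$$r_1'-r_0'=(s_0M_{01}+s_1M_{10})(r_1-r_0).$$
The factor lies in $[0,F_y]$. So the gap shrinks by the claimed factor and does not change sign.

By Lemma 3 (ii), there are groups $i,j$ with $T_i(0)=0$ and $T_j(1)=1$.

*Case 1: $i=j$.* Then $T_i$ is the identity. One endpoint of the interval stays fixed, and the other moves toward it without passing it.

*Case 2: $i\ne j$.* Then $q_j\le c\le q_i$, and $F_y<1$ gives $r_j\le r_i$. Since $T_j(x)\ge x$ and $T_i(x)\le x$, we obtain $r_j\le r_j'\le r_i'\le r_i$.

In both cases the new interval lies in the old one, so $m_{t+1}\ge m_t$. By induction, $m_t\ge m$ and $\operatorname{Bias}_y(\widehat Y_t)\le F_y^tB_y$ for all $t$. Lemma 4 gives success.

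For the rate, put $\eta=m^{-1}\max_yF_y^tB_y$. By nesting, $|\Phi_{t,a}-\Phi_{\infty,a}|\le m\eta$ at the two original rates $r_a^-$ and $r_a^+$. These are at least $2m$ apart, so Lagrange's formula gives the bound $\eta$ on all of $[0,1]$. The slope of $\Phi_{t,a}$ is $J(R_{t,a})/J(R_{0,a})\ge2m$, so the denominator in (2) is at least $2m$.

Write a stretched probability at time $t$ as $x/(x+z)$, with $x=p-\min p$ and $z=\max p-p$. Define $x',z'$ likewise for the limit. Then $|x-x'|,|z-z'|\le2\eta$, and
$$\left|\frac{x}{x+z}-\frac{x'}{x'+z'}\right|=\frac{|(x-x')z'-x'(z-z')|}{(x+z)(x'+z')}\le\frac{2\eta}{x+z}\le\frac\eta m.\qquad∎$$

**Proof of Theorem 2 (a) and Lemma 1.** The lower bound holds because $\widehat Y_\infty$ is feasible for (1). The upper bound follows from nesting.

For the remaining claims, let $i$ maximize $r_a^-$ and let $j$ minimize $r_a^+$. For $\varepsilon\in(0,1)$, take
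$$M^+=I,\qquad M^-=(1-\varepsilon)\mathbf 1e_i^\top+\varepsilon I,$$
where $e_i$ is the $i$-th unit vector. Both determinants are positive. To realize these matrices, let $A_c$ be uniform given $Y$, draw $A$ from row $A_c$ of $M^Y$, and draw $\widetilde Y$ given $(Y,A)$. The first audit reports
$$Q_i=R_i,\qquad Q_j=(1-\varepsilon)W+\varepsilon R_j.$$

If $m>0$, then $R_{1,i}=C_0\succeq Q_j$. By (7), later rounds cannot decrease $\alpha$ or $\beta$ of a true point, so $C_\infty\succeq Q_j$. As $\ell(Q_j)<\pi_{\min}$, it follows that $\ell(C_\infty)\ge\ell(Q_j)\ge\ell(W)-\varepsilon$. This proves Theorem 2 (a).

In the setting of Lemma 1, we have $\ell(R_j)<\pi_{\min}$, since otherwise the weighted mean property would make $\widehat Y_{\rm true}$ constant. Also $\ell(W)>\pi_{\min}$. So we can choose $\varepsilon$ with $\ell(Q_j)=\pi_{\min}$, and then $J(Q_j)\ge0$ by (5). A feasible point $C$ with $J(C)>0$ requires $J(Q_j)>0$ and $C\succeq Q_j$, and so has $\ell(C)\ge\pi_{\min}$. Together with (5), this shows that a constant is optimal. ∎

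**Proof of Theorem 2 (b).** Suppose that $M^-=M^+=M$, and consider any round. Put $J_a=J(R_a)$, $\alpha_a=\alpha(R_a)$ and $d_a=J(Q_a)=\sum_bM_{ab}J_b$. Number the groups so that $\alpha_0\ge\alpha_1$. From $\alpha(Q_a)=\sum_bM_{ab}J_b\alpha_b/d_a$ we obtain
$$\alpha(Q_0)-\alpha(Q_1)=(\alpha_0-\alpha_1)\frac{J_0J_1\det M}{d_0d_1}\ge0.$$
Hence $T_0(0)=0$, and $\alpha_0$ does not change. Applying (7) to both $Q_1$ and $R_1$ shows that $\alpha_1$ increases by
$$\big(\alpha(Q_0)-\alpha(Q_1)\big)\frac{d_1}{J_1}=(\alpha_0-\alpha_1)\frac{J_0\det M}{d_0}\le\alpha_0-\alpha_1.$$
Here we used $J_0\det M\le J_0M_{00}\le d_0$. So $\max_a\alpha(R_{t,a})$ does not depend on $t$. The same argument applies to $\beta$. Therefore $C_\infty$ is the common point of $\widehat Y_{\rm true}$, and this point determines the maps.

Conversely, take $R_0$ close to $(0,1)$ with $r_0^->0$, and let $R_1=(1-\delta)R_0$. For small $\delta>0$ the margin is positive, and $\alpha(R_0)=\alpha(R_1)$. The audited rates are $r_0^y(1-\delta M^y_{a1})$. Since $\alpha$ is strictly increasing in $c^-/c^+$, we have $\alpha(Q_0)=\alpha(Q_1)$ if and only if
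$$(1-\delta M^-_{01})(1-\delta M^+_{11})=(1-\delta M^+_{01})(1-\delta M^-_{11}).$$
If this holds for all small $\delta$, then $\{M^-_{01},M^+_{11}\}=\{M^+_{01},M^-_{11}\}$ as multisets. Because $M^-_{11}-M^-_{01}=\det M^->0$, this forces $M^-=M^+$.

So if $M^-\ne M^+$, there is a small $\delta$ for which one group has $T_a(0)>0$ in the first round. By (7), $\alpha(C_\infty)>\max_a\alpha(R_a)$, and hence $\widehat Y_\infty\ne\widehat Y_{\rm true}$. ∎

**Proof of Theorem 3.** (a) Fix $\theta\in(\rho,1)$. For each $y$, choose a norm in which $\|N^y\|<\theta$. There is $\bar\sigma\in(0,\bar m/2]$ such that $\|N^yS\|\le\theta$ for all diagonal $S$ with entries in $[1-\bar\sigma,1]$.

Suppose that the rounds before $t$ are regular and that $\sum_{j<t}\sigma_j\le\bar\sigma$. By Lemma 3 (iii), $m_t\ge\bar m/2$. By (4), $\operatorname{Bias}_y(\widehat Y_t)\le\kappa\delta\theta^t$, where $\kappa$ depends only on $\theta$ and the chosen norms. By (8), round $t$ is regular and $\sigma_t\le2\kappa\delta\theta^t/\bar m$. The induction thus continues for all $t$ if $2\kappa\delta\le\bar\sigma\bar m(1-\theta)$. Lemma 4 gives success.

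(b) For rates with $J(R_0)\ne0$, define $\xi(r)\in\mathbb R^{2k-2}$ by
$$\xi_a^y=(r_a^y-r_0^y)/J(R_0),\qquad a=1,\dots,k-1,$$
where the subscript $0$ denotes the group. This records the rates up to a common invertible affine map.

Suppose that repetition succeeds. Then no slope $s_{t,a}$ vanishes, so no round returns a constant. By (5), $J(C_t)>0$, and hence $J(Q_{t,a})\ne0$. Also $\widehat Y_{\rm true}=\widehat Y_\infty^\star$ is not constant, so $J(C_\infty)>0$ and all $J(R_{t,a})$ are nonzero. Thus $\xi_t=\xi(r_t)$ is defined and tends to $0$.

Up to a common affine map, such a round replaces $r$ by
$$\hat r^-=\frac{N^-r^-}{d},\qquad\hat r^+=\mathbf 1+\frac{N^+r^+}{d},\qquad\text{where }d=M^+r^+-M^-r^-.$$
Substituting $r^-=(0,\xi^-)$ and $r^+=\mathbf 1+(0,\xi^+)$ shows that $\xi_{t+1}=G(\xi_t)$ for a fixed rational map $G$, defined where all $d_a\ne0$. We have $G(0)=0$, and $DG(0)$ is the map induced by $N^-\oplus N^+$ on $(\mathbb R^k/\mathbb R\mathbf 1)^2$. By irreducibility, $1$ is an algebraically simple eigenvalue of each $M^y$. So $DG(0)$ is invertible, and it has an eigenvalue of modulus $\rho>1$.

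We use the following consequence of the center-stable manifold theorem (Shub, 1987, Theorem III.7). If a $C^1$ local diffeomorphism fixes $0$ and its derivative there has an eigenvalue of modulus greater than one, then $0$ has a neighborhood $U$ such that all points whose forward orbit stays in $U$ lie in one embedded $C^1$ disk $V$ of positive codimension.

It follows that $\xi_0\in\bigcup_tG^{-t}(V)$. The rational function $\det DG$ is not identically zero, so $G$ is a local diffeomorphism outside a null set. Preimages of null sets under $G$ are therefore null, and so is this union. Finally, $r\mapsto\xi(r)$ is a submersion, so the corresponding set of rates is null. ∎

**Proof of Theorem 4.** (a) We have $(Nr)_a=\sum_{b\ne a}M_{ab}(r_a-r_b)$, so $\|v_t^y\|_\infty\le\varepsilon\operatorname{osc}(r_t^y)$. With (4), this gives the bias bound. As long as $m_t>0$, (4) and (8) give
$$\ell(W_{t+1})\le\ell(C_t)+\sum_y\pi_y\|v_t^y\|_\infty\le\ell(W_t)+\varepsilon(2\varepsilon)^t\sum_y\pi_yB_y.$$
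By induction, $m_t\ge m-\frac{\varepsilon}{1-2\varepsilon}\sum_y\pi_yB_y>0$ for all $t$. Lemma 4 applies.

(b) Fix $y$, and let $\|\cdot\|$ be the norm of the inner product with weights $\mu$. Then $M$ is self-adjoint with eigenvalues in $[\lambda,1]$, so $\|N\|\le1-\lambda$. Also $\|S_t\|\le1$. The initial rate vector is within distance $B/2$ of a multiple of $\mathbf 1$. Hence (4) gives
$$\|v_t\|\le(1-\lambda)^{t+1}B/2.$$
By Cauchy–Schwarz, both $\operatorname{osc}(z)$ and $\|z\|_\infty$ are at most $\sum_a|z_a|\le K\|z\|$. Since $\operatorname{osc}(r_{t+1})=\operatorname{osc}(S_tv_t)$, the bias bound follows for $t\geq 1$. For $t=0$ it holds because $K\ge2$.

Let $\phi_1,\dots,\phi_k$ be an orthonormal eigenbasis of $M$. It satisfies $\sum_j\phi_j(a)^2=1/\mu_a$, and $\operatorname{osc}(\phi_j)^2\le2\sum_a\phi_j(a)^2$. Each eigenvalue $\nu$ satisfies $\sum_{t\ge0}\nu(1-\nu)^t=1$. So for every $z$,
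$$\sum_{t\ge0}\operatorname{osc}(MN^tz)\le\sum_j|\langle z,\phi_j\rangle|\operatorname{osc}(\phi_j)\le\sqrt2\,K\|z\|.\tag{9}$$

Put $g_t=(S_t-I)v_t$, so that $\|g_t\|\le\sigma_tB/2$. By (4), $r_{t+1}=c_t\mathbf 1+Nr_t+g_t$. Up to a multiple of $\mathbf 1$, the vector $r_t$ therefore equals $N^tr_0+\sum_{j<t}N^{t-1-j}g_j$. Applying (9) to each term yields
$$\sum_{t\le n}b_t^y\le\frac{K_yB_y}{\sqrt2}\Big(1+\sum_{t<n}\sigma_t\Big).$$

Let $D=K_-B_-+K_+B_+\le m/3$. We show by induction on $n$ that $m_t\ge m/2$ for $t\le n$ and that $\sum_{t<n}\sigma_t\le1/3$. This is clear for $n=0$. If it holds for $n$, the last display and (8) give
$$\sum_{t\le n}(b_t^-+b_t^+)\le\frac{4D}{3\sqrt2}\le D,\qquad\sum_{t\le n}\sigma_t\le\frac Dm\le\frac13.$$
Furthermore, $r_{t+1}-r_t=(c_t\mathbf 1-Mr_t)+g_t$. By Lemma 3 (iii),
$$\|r^y_{t+1}-r^y_t\|_\infty\le b_t^y+\sigma_tK_yB_y/2.$$
Summing over $t\le n$ and over $y$ gives $m_{n+1}\ge m-D-D/6\ge m/2$. This completes the induction, and Lemma 4 applies. ∎

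**Proof of Theorem 5.** Here $\ell(C)=(1-J(C))/2$ and $J(Q_{t,a})=(M\mathbf J_t)_a$. By Lemma 3 and induction, every round is regular and every $\mathbf J_t$ is entrywise positive. Likewise, $\widehat Y_{\rm true}$ is not constant. Define
$$z_0=\mathbf J_0/\langle\mathbf J_0,\mathbf 1\rangle,\qquad z_{t+1}=z_t/(Mz_t).$$
By Lemma 3 (i), $\mathbf J_{t+1}=J(C_t)\,z_{t+1}$. Let
$$E(z)=\tfrac12\langle z-\mathbf 1,M(z-\mathbf 1)\rangle,\qquad H(z)=\sum_a\mu_a(z_a-1-\log z_a)\ge0.$$
For one step $z\mapsto z'$, put $d=Mz$, $h=z'-z=z(\mathbf 1-d)/d$, and
$$\Delta(z)=\sum_a\mu_a\frac{z_a(1-d_a)^2}{d_a}=\sum_a\mu_a\frac{d_ah_a^2}{z_a}=-\langle d-\mathbf 1,h\rangle.$$
We claim that
$$E(z')\le E(z)-\tfrac12\Delta(z),\qquad H(z')\le H(z)-2E(z').\tag{10}$$
Reversibility and $2h_ah_b\le h_a^2z_b/z_a+h_b^2z_a/z_b$ give $\langle h,Mh\rangle\le\Delta(z)$. Since $E(z')-E(z)=\langle d-\mathbf 1,h\rangle+\frac12\langle h,Mh\rangle$, the first inequality follows. For the second, use $\log d_a\le d_a-1$ and then the first inequality:
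$$H(z')-H(z)=\sum_a\mu_a\big(z_a'(1-d_a)+\log d_a\big)\le-\langle d-\mathbf 1,z'-\mathbf 1\rangle=-2E(z)+\Delta(z)\le-2E(z').$$

*Part (b).* The hypothesis says that $E(z_0)<0$. Suppose that $\min_az_{t,a}/\max_az_{t,a}\ge\theta>0$ for infinitely many $t$. For these $t$ we have $z_{t+1}\in[\theta,1/\theta]^k$. So the nonincreasing sequence $E(z_t)$ is bounded below, and $\Delta(z_t)\to0$ by (10). A limit point $z$ of these $z_{t+1}$ is positive and has $\Delta(z)=0$. Hence $Mz=\mathbf 1$ and $E(z)=0$, contradicting $E(z)\le E(z_0)<0$.

Thus the ratio tends to zero. Each $\mathbf J_{t,a}$ is at most one and nonincreasing in $t$, so one of them tends to zero. If $\phi$ is an eigenvector with a negative eigenvalue, then $\langle\phi,\mathbf 1\rangle=0$. The rates $r^-=\frac14\mathbf 1$ and $r^+=\frac34\mathbf 1+\delta\phi$ then satisfy the hypothesis for all small $\delta>0$.

*Part (a).* If $M$ has a negative eigenvalue, part (b) gives failure. If $M\phi=0$ for some $\phi\ne0$, the rates just displayed are biased but have equal audited points. Every round is then the identity, so repetition fails again.

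Now let $M$ be positive. By (10), $\sum_tE(z_t)<\infty$, so $z_t\to\mathbf 1$. For $t\ge1$, put $u_t^y=(r_t^y-c_{t-1}^y\mathbf 1)/J(C_{t-1})$. By (4) and Lemma 3,
$$u_{t+1}^y=\frac{Nu_t^y}{Mz_t},\qquad\sigma_t\le\frac{2\|u_t^-\|_\infty+2\|u_t^+\|_\infty}{\min_a(Mz_t)_a},\qquad\operatorname{Bias}_y(\widehat Y_t)\le2\|u_t^y\|_\infty.$$
Since $\|N\|<1$ and $Mz_t\to\mathbf 1$, the vectors $u_t^y$ tend to zero geometrically. Lemma 4 applies. ∎

**Proof of Lemma 2.** First let $\pi_+=1/2$. Lemma 3 gives $\operatorname{Error}(\widehat Y_{\rm true})=\delta$.

Let $P_j$ be the matrix that keeps the coordinates $a<j$ and replaces each coordinate $a\ge j$ by the mean of those coordinates. It is a stochastic orthogonal projection, and $P_{k-1}=I$. Define
$$M_0=P_0,\qquad M_{j+1}=(1-\omega_j)M_j+\omega_jP_{j+1},$$
with weights $\omega_j\in(0,1)$ chosen below. Each $M_j$ is symmetric and stochastic, and it dominates a positive multiple of $P_j$ in the semidefinite order. In particular, $M=M_{k-1}$ is positive. Taking $A_c$ uniform given $Y$ makes the groups equal in size.

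Run the procedure with noise $M_j$. The vectors $\mathbf J_t$ decrease to a limit $\mathbf J^{(j)}$. Since $E\ge0$, (10) gives $E(z_t)\to0$ and hence $P_jz_t\to\mathbf 1$. Therefore
$$P_j\mathbf J^{(j)}=L_j\mathbf 1,\qquad\text{where }L_j=\lim_tJ(C_t)\le1.$$
The rows $a\ge j$ of $M_j$ are identical, so these groups receive the same maps in every round. Consequently
$$\mathbf J^{(j)}_j=\theta_jL_j,\qquad\text{where }\theta_j=\frac{\mathbf J_{0,j}}{\operatorname{mean}_{a\ge j}\mathbf J_{0,a}}.$$
For $j\ge n$ we have $\theta_j=1$. For $j<n$, at least half of the groups $a\ge j$ have $\mathbf J_{0,a}=1$. So $\theta_j\le(1-2\delta)/(1-\delta)<1-\delta$.

Under $M_{j+1}$ we have $L_{j+1}=\mathbf J^{(j+1)}_j\le\mathbf J_{t,j}$ for every $t$, because $P_{j+1}$ keeps coordinate $j$. For fixed $t$, the right side tends to its value under $M_j$ as $\omega_j\to0$. Given $\eta>0$, we can thus choose first $t$ large and then $\omega_j$ small so that
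$$L_{j+1}\le\theta_jL_j+\eta.$$
Doing so for $j=0,\dots,k-2$ with $\eta$ small enough gives $L_{k-1}<(1-\delta)^n$. By Theorem 5, $\widehat Y_\infty$ exists for the noise $M$. Its error is $(1-L_{k-1})/2$, which proves the first claim.

Now let $\pi_+=1/4$, $k\ge16$ and $\delta=1/n$. The point $C^*$ of Lemma 3 does not depend on $\pi_\pm$, so the trajectory is the same as before until a constant is returned. All its points lie on the line $c^-+c^+=1$. Indeed, averaging preserves this line, it is the line $\alpha=\beta$, and an affine map between two of its points fixes $1/2$ and so preserves it.

On this line, $\ell=(1-J)/2$ for every $\pi_\pm$. Since $L_{k-1}<(1-1/n)^n<1/2$, some round has $\ell(C^*)\ge1/4$ and returns a constant. Finally, $m=1/4-1/n\ge1/8$ and $K_-B_-+K_+B_+=2k/n\le5\le40m$. ∎
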